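\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\frameit}[1]{\begin{center}\fbox{\begin{minipage}{.94\textwidth}#1\end{minipage}}\end{center}}

\title{Predictable Sequences and Uncoupled Dynamics Beyond the $1/T$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rakhlin and Sridharan showed that two strongly uncoupled no-regret players can find an $O(\log(nmT)/T)$-approximate equilibrium of an $n\times m$ zero-sum game in $T$ rounds. We improve the exponent. First, we give deterministic dynamics whose play on round $t$ has duality gap $O(\log^2(nmt)/t^{3/2})$, after a polylogarithmic number of initial rounds. The exponent $3/2$ is optimal, even for players who pool their information. Next, we show that players who store only a constant number of vectors can attain the rate $\tilde O(t^{-9/8})$. In both cases each player keeps a variation-dependent regret bound against an arbitrary opponent.
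\end{abstract}

\section{Introduction}

Two players repeat a zero-sum game with an unknown matrix, and each sees only the payoffs of her own actions. How quickly can they reach an equilibrium while staying protected against an opponent who does not cooperate? Daskalakis et al.\ \cite{DDK} obtained the rate $\tilde O(1/T)$. Rakhlin and Sridharan \cite{RS} obtained it with an optimistic form of Exponential Weights, using the fact that each player's payoffs form a predictable sequence. Later work sharpened the logarithms and transferred the guarantee to the last iterate. To our knowledge, no uncoupled method with logarithmic dependence on the size of the game has improved the worst-case exponent.

For centralized computation the picture has changed. Karmarkar, O'Carroll and Sidford \cite{KOS25,KOS26} showed that an algorithm which sees the vectors of both players can reach accuracy $\tilde O(T^{-3/2})$ with $T$ matrix-vector products, matching a lower bound of Kornowski and Shamir \cite{KS}. Their method stores a low-rank model of the matrix and solves games defined by that model. An uncoupled player holds only one side of such a model.

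Our first result is that uncoupled players can nevertheless attain the rate $\tilde O(T^{-3/2})$. One player runs optimistic Exponential Weights with a step size as large as $\sqrt T$. The other makes this step size safe by producing a sequence that is very predictable in the one norm that matters to her opponent. She does not know this norm, and learns it from the predictions that fail.

That method needs growing memory, whereas the model of \cite{DDK,RS} allows each player a constant number of vectors. Our second result is a rate of $\tilde O(T^{-9/8})$ under this restriction. We know of no earlier method, centralized or not, that beats $1/T$ with so little memory.

\section{Exponential Weights with a Prediction}

We write $\Delta_m$ for the probability simplex and $D(\cdot,\cdot)$ for the Kullback--Leibler divergence. Products, quotients, inequalities and scalar functions of vectors are coordinatewise. Constants in $O(\cdot)$ are absolute. For a positive vector $w$ define
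\[
C(w)=\mathrm{diag}(w)-ww^\top/\norm{w}_1,\qquad\text{so that}\qquad d^\top C(w)d=\min_{a\in\R}\sum_j w_j(d_j-a)^2 .
\]
Thus $0\preceq C(w)\preceq \mathrm{diag}(w)$, the map $C$ is monotone, and the kernel of $C(w)$ consists of the constant vectors.

Consider a learner who holds a distribution $p$, is given a prediction $M$, and then receives a gain vector $g$. The quantity $r$ below is what the error of the prediction adds to her regret bound.

\begin{lemma}\label{lem:step}
Let $p\in\Delta_m$ be positive, $w\ge p$, $\eta>0$ and $M,g\in\R^m$. Define distributions $x\propto pe^{\eta M}$ and $x'\propto pe^{\eta g}$, and put
\[
d=g-M,\qquad r=\log\ip{p,e^{\eta g}}-\eta\ip{x,g}.
\]
Then $r\le \frac12\eta^2\norm{d}_\infty^2$ and $r\le\eta\ip{x'-x,d}$. If $\eta\norm{d}_\infty\le\frac12$, then also $r\le2\eta^2d^\top C(w)d$.
\end{lemma}

To use the last bound over many rounds, we want one vector $w$ of small mass that dominates every distribution the learner holds. We arrange this by penalizing an action whenever its probability sets a new record. For a cumulative gain $Z\in\R^m$ and records $w\in(0,1]^m$, let
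\[
\Phi(Z,w)=\log\sum_j e^{Z_j}/w_j,\qquad p(Z,w)=e^{Z-\Phi(Z,w)}/w\in\Delta_m .
\]

\begin{lemma}\label{lem:record}
There is a unique $\varphi\in\R$ for which $w^+=\max\{w,e^{(Z-\varphi)/2}\}$ satisfies $\Phi(Z,w^+)=\varphi$. For this vector,
\[
p(Z,w^+)\le w^+\le\one,\qquad \norm{w^+}_1-\norm{w}_1\le\min\{1,\ \Phi(Z,w)-\Phi(Z,w^+)\}.
\]
\end{lemma}

Growth of the records therefore enters the regret bound with a negative sign. Negative terms triggered by records appear, in a different form, in Agarwal et al.\ \cite{ALNS}. In \cite{KOS26} the drift of the local norm is controlled instead by a proximal method with several centers.

\section{Producing a Predictable Sequence}

We turn to the other player. She keeps a lower model $h$ of her objective, which is a maximum of finitely many affine functions on $\Delta_n$. She needs a near-minimizer of $h$ that moves little along given directions $e_1,\dots,e_k\in\R^n$ when $h$ is raised. Fix $\lambda>0$, and put $\sigma=\sum_s e_s^2\in\R^n$ and $\rho=\norm{\sigma}_\infty^{1/2}$. For $\zeta\in\R^k$ let
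\begin{equation}\label{eq:V}
V(\zeta)=\min_{u\in\Delta_n}\Big\{\lambda h(u)+D(u,\one/n)+\Big\langle u,\ \sigma+\sum_s\zeta_se_s\Big\rangle\Big\},
\end{equation}
and let $f(\zeta)$ be the minimizer. With $\zeta$ standard Gaussian, we call $f=\E f(\zeta)$ the \emph{center} and $\Psi=\E V(\zeta)$ the \emph{potential}. Both are deterministic.

\begin{lemma}\label{lem:center}
\textup{(a)} We have $\lambda h(f)\le\Psi\le\lambda\min h+\log n+\rho^2$.

\noindent\textup{(b)} Replace $h$ by a model $h'\ge h$. Let $f'$ be the new center and $\gamma_1$ the increase of $\Psi$. Then $\norm{f'-f}_1^2\le2\gamma_1$ and, for every $a\ge0$,
\[
\Big(\sum_{s\le k}\ip{e_s,f'-f}^2\Big)^{1/2}\le(a+1)\gamma_1+2\rho\exp(-a^2/4).
\]
\textup{(c)} After this replacement, append a direction $e_{k+1}$. Then $\Psi$ increases by a further $\gamma_2\ge0$, and the centers $f,f'$ of part \textup{(b)} satisfy
\[
|\ip{e_{k+1},f'-f}|\le3\max\{1,\norm{e_{k+1}}_\infty\}\,(\gamma_1+\gamma_2).
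\]
\end{lemma}

Along the listed directions the movement is linear in the increase of the potential, where strong convexity alone gives a square root. Part (b) is the Steiner point argument from convex body chasing \cite{BKLLS,Sellke}. Mart\'inez-Rubio and Guzm\'an \cite{MG} combined it with regularization and cutting-plane models to optimize in a known norm; see also \cite{MBGM,Loginov}. Part (c) is what lets us handle an unknown norm, since it pays for a direction that is discovered only after the move. It rests on the term $\sigma$, a second-order correction of the kind used in \cite{SL}.

\section{Faster Uncoupled Dynamics in Zero-sum Games}

Let $A\in[-1,1]^{n\times m}$ with $n,m\ge2$, and put $L=1+\log(nm)$. On round $t$, Player I (the minimizer) plays $f_t\in\Delta_n$ and observes $Ax_t$. Simultaneously, Player II plays $x_t\in\Delta_m$ and observes $A^\top f_t$. Accuracy is measured by
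\[
\gap(f,x)=\max_j[A^\top f]_j-\min_i[Ax]_i .
\]
As in \cite{Tsu25}, we call the dynamics \emph{strongly uncoupled} if each player uses only her role, her own number of actions and her own past observations. The original definition \cite{DDK,RS} also limits storage to a constant number of vectors, and forbids hiding data in the digits of the strategies.

Proposition 6 of \cite{RS} gives gap $O((L+\log T)/T)$ for the averaged strategies. Against an arbitrary opponent it gives average regret $O(\log(nT)(\sqrt{\mathcal V_T}+1)/T)$, where
\[
\mathcal V_T=\sum_{t=2}^T\norm{Ax_t-Ax_{t-1}}_\infty^2 .
\]
Kangarshahi et al.\ \cite{KHSC} removed the $\log T$ from the gap, and Cai et al.\ \cite{CLWZ} obtained $O(L/t)$ for the current strategies. Tsuchiya \cite{Tsu25,Tsu26} obtained $O(\sqrt{\log n\log m}/T)$ when both dimensions are known, and determined the minimax regret. The \emph{uniform average} of the plays cannot converge faster than $1/T$ \cite{DDK,Tsu26}, because it retains the early rounds. This obstruction does not apply to the current strategies.

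\begin{theorem}\label{thm:main}
There are two deterministic, strongly uncoupled dynamics, neither of which needs a horizon, with the following properties for every $A$.
\begin{enumerate}
\item[\textup{(i)}] If both players follow the first, then for all $t\ge t_0$, where $t_0=O(L^4)$,
\[
\gap(f_t,x_t)=O\bigg(\frac{L^{3/2}\sqrt{L+\log t}}{t^{3/2}}\bigg).
\]
This holds even if the observations of each round $t$ are adversarially perturbed by up to $t^{-20}$ in $\ell_\infty$.
\item[\textup{(ii)}] In the second, each player stores $O(1)$ vectors of her own dimension and $O(1)$ scalars. If both follow it, then for all $t\ge t_0$, where $t_0=O(L^{13})$,
\[
\gap(f_t,x_t)=O\bigg(\frac{L^{3/2}(\log t)^{9/4}}{t^{9/8}}\bigg).
\]
\item[\textup{(iii)}] If Player I follows either one, then for every $T$ and every sequence $x_1,\dots,x_T$,
\[
\max_{f\in\Delta_n}\frac1T\sum_{t=1}^T(f_t-f)^\top Ax_t=O\bigg(\frac{\sqrt{(1+\mathcal V_T)\log n}+\log T}{T}\bigg).
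\]
The symmetric statement holds for Player II.
\end{enumerate}
For $2\le t<t_0$, the bounds in \textup{(i)} and \textup{(ii)} hold for estimates that the players keep in memory.
\end{theorem}

The exponent in (i) cannot be improved. Theorem 5.1 of \cite{KS}, in the case of the $\ell_1$ ball and applied to games of the form $[B,-B]$, gives the following. For every large $T$ and every deterministic algorithm making $T$ queries $(f,x)\mapsto(A^\top f,Ax)$, there is a game of size polynomial in $T$ on which the output has gap $\Omega(T^{-3/2}/\sqrt{\log T})$. Deterministic dynamics form such an algorithm, with output $(f_{T+1},x_{T+1})$. On games of this size our bound is $O(T^{-3/2}\log^2T)$.

The tolerance to perturbations shows that the rate in (i) does not come from packing data into low-order digits. Part (ii) improves the rate of \cite{RS} within the original memory limit, and the bound in (iii) is never of larger order than theirs. The gaps are also summable. Under (i), $\sum_{t\ge1}\gap(f_t,x_t)=O(L^4)$, so regret against the best action of \emph{each round} is bounded uniformly in $T$. The corresponding bound in \cite{CLWZ} is $O(L\log T)$.

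\subsection{Probing}

We describe both dynamics as \emph{protocols}. A protocol runs in steps $b=1,2,\dots$. In each step a player holds an \emph{estimate} of her minimax strategy, initially uniform. She also \emph{shows} a distribution $u$, which is uniform unless specified. Her opponent \emph{receives} its payoff vector, $A^\top u$ or $Au$, and never sees $u$ itself.

Step $b$ is carried out on rounds $2b-1$ and $2b$. We give the rule for Player I; the rule for Player II is symmetric. Let $\ell_t$ be the observation of round $t$, clipped to $[-1,1]^n$.

\frameit{
\textbf{Step $b$.} If $b$ is a power of two (including $1$), become \emph{trusting}.
\begin{enumerate}
\item Let the base $f^\circ$ be the estimate if trusting, and the fallback strategy otherwise.
\item Play $f^\circ$ and then $(1-b^{-2})f^\circ+b^{-2}u$.
\item Receive $b^2\ell_{2b}-(b^2-1)\ell_{2b-1}$, clipped to $[-1,1]^n$.
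\item If $\ip{f_t,\ell_t}-\min_i\ell_t(i)>1/b$ on either round, stop trusting.
\end{enumerate}}

The fallback is optimistic Exponential Weights on the non-trusting steps. Put $a_b=\ell_{2b-1}+\ell_{2b}$ and $M_b=2\ell_{2b-2}$. With sums over the earlier non-trusting steps, the fallback strategy is proportional to
\[
\exp\Big\{-\nu_b\Big(M_b+\sum_s a_s\Big)\Big\},\qquad \nu_b=\bigg(\frac{\log n}{16+\sum_s\norm{a_s-M_s}_\infty^2}\bigg)^{1/2}.
\]
If a deviating opponent makes an instruction of the protocol undefined, the player freezes her estimate and shows uniform vectors from then on.

\begin{lemma}\label{lem:probe}
Let the observations of round $t$ have error at most $t^{-20}$. For any protocol, the regret bound of Theorem~\ref{thm:main}\textup{(iii)} holds. If both players comply, then:
\begin{enumerate}
\item[\textup{(a)}] The vectors received in step $b$ have $\ell_\infty$ error at most $2b^{-18}$, and are exact if the observations are.
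\item[\textup{(b)}] Suppose that for all $b\ge b_0\ge8$ the estimates in step $b$ have gap at most $\epsilon_b\le1/(2b)$. Then both plays of every step $b\ge2b_0$ have gap at most $\epsilon_b+2b^{-2}$.
\end{enumerate}
\end{lemma}

Recovering payoffs by linearity follows \cite{CLWZ} and the partial information method of \cite{RS}. Switching to a safe algorithm goes back to \cite{DDK}.

A player can also show a vector $v$ with coordinate sum zero, provided $\norm{v}_1\le B$ for a bound $B$ known to both. She divides the positive and negative parts of $v$ by $B$, and adds the same multiple of $\one$ to each to obtain distributions $u,u'$. Then $v=B(u-u')$. This takes two steps and has error at most $4Bb^{-18}$.

\subsection{Unrestricted Memory}

Let $\lambda_0$ be a large absolute constant. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, the players first wait, if necessary, until $b\ge\lambda^{2/3}$. They run the stage below, and then run it again with the roles exchanged and $-A^\top$ in place of $A$. Signed vectors are shown with $B=\lambda$, so every received vector has error at most $\epsilon:=\lambda^{-10}$. We put $K=2^{17}$, $W=\norm{w}_1$ and $\Gamma=W+\log\lambda$.

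\frameit{
\textbf{Stage $\lambda$, led by Player I.} Player I keeps $h$ from the last stage she led (initially $h\equiv-1$) and starts an empty list $(e_s)$. Player II sets $Z=0$ and $w=\one/m$, and starts an empty list $(v_s)$. Both set $\eta=1$ and $S=0$. While $S<\lambda$:
\begin{enumerate}
\item I shows her center $f$. II receives $M\approx A^\top f$.
\item II shows $x\propto pe^{\eta M}$, where $p=p(Z,w)$. I receives $\ell\approx Ax$ and sets $h\leftarrow\max\{h,\ip{\cdot,\ell}-\epsilon\}$.
\item I shows her new center $f'$. II receives $g\approx A^\top f'$ and forms $d,x',r$ as in Lemma~\ref{lem:step}.
\item Let $\theta=1/(K\eta^2\Gamma)$. If $r\le\theta$, II \emph{accepts} and shows $0$. Otherwise she \emph{rejects} and shows $x'-x$. I infers acceptance if and only if the received vector has $\ell_\infty$ norm at most $\epsilon$.
\item On acceptance, II sets $Z\leftarrow Z+\eta g$ and then $w\leftarrow w^+$ as in Lemma~\ref{lem:record}. Both add $\eta$ to $S$ and then double $\eta$.
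\item On rejection, II forms $Q=C(w)-\sum_sv_sv_s^\top$ and $v=Qd/\sqrt{d^\top Qd}$, with $v=0$ if $d^\top Qd=0$. She shows $v$ and appends it to her list. I appends half of the received vector, $e\approx Av/2$, to hers. Both halve $\eta$.
\end{enumerate}
The new estimate of Player I is $\bar f=S^{-1}\sum\eta f'$, summed over the accepted iterations.}

The old center serves as the prediction of the new one. An accurate prediction is used, and an inaccurate one advances the potential of Player I. This dichotomy is modeled on the ``smooth until proven guilty'' principle of \cite{KOS25}, with $\Psi$ in place of their shared model of $A$.

\begin{lemma}\label{lem:reject}
The stage is well defined, Player I infers every decision correctly, and the stage ends with $\lambda\le S\le3\lambda$. Throughout it, $\rho^2\le W/4+1$ and $\Psi$ is nondecreasing. Each rejected iteration increases $\Psi$ by at least $16\theta$.
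\end{lemma}

The potential turns out to have range $O(L)$. Ignoring logarithms, $N$ iterations thus have $\theta\approx1/N$ and $\eta\approx\sqrt N$, and they accumulate weight $S\approx N^{3/2}$.

\begin{proposition}\label{prop:fast}
Stage $\lambda$ takes $O\big(\lambda^{2/3}L^{1/3}(L+\log\lambda)^{1/3}\big)$ steps. After both stages with parameter $\lambda$, the estimates have gap $O(L/\lambda)$.
\end{proposition}

\subsection{Constant Memory}

Observations are now exact, as in \cite{RS}. Write $z=(f,x)\in\cZ=\Delta_n\times\Delta_m$ and $Jz=(Ax,-A^\top f)$. Subscripts $1,2$ denote the two blocks of a vector. We write $u\equiv u'$ if $u-u'$ is constant on each block. Given the current point $z$ and a step size $\eta$, let $P(u)\in\cZ$ be the vector $ze^{-\eta Ju}$, normalized on each block.

The proximal point method moves to a fixed point of $P$, and Mirror Prox \cite{Nem} uses $z$ as a prediction of that point. We obtain a better prediction from one linear system. Let $c=10^{-4}$ and let $H_0$ be a large absolute integer. The players run the following stage for $H=H_0,2H_0,4H_0,\dots$.

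\frameit{
\textbf{Trial with step size $\eta\in[c,H]$.}
\begin{enumerate}
\item Clip each coordinate of $z$ to the interval $[e^{-6c}P(z),e^{6c}P(z)]$, obtaining $q$.
\item Compute the approximation $\hat p\in\cZ$ of Lemma~\ref{lem:cg} to the solution $p$ of
\begin{equation}\label{eq:lin}
\log(q/z)+p/q+\eta Jp\equiv0,\qquad\text{each block of $p$ sums to }1.
\end{equation}
\item Let $z'=P(\hat p)$, $z''=P(z')$ and $\tau=\eta\ip{J(z'-\hat p),z'-z''}$. The trial \emph{succeeds} if $\tau\le c^3/\eta^2$.
\end{enumerate}
\textbf{Stage $H$.} Start with $z$ uniform on each block, and make $H^2$ updates as follows. Use $\eta=H$ if that trial succeeds. Otherwise bisect $[c,H]$, keeping a successful left endpoint and a failing right endpoint, until the length is at most $H^{-3}$, and use the left endpoint. Run the trial at the chosen $\eta$ and set $z\leftarrow z''$. The new estimates are $\bar z=\sum\eta z'/\sum\eta$, summed over the updates.}

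Each player handles her own block. Once $\hat p,z',z''$ have been shown, either player can evaluate
\[
\tau=\eta\big[(z'_1-z''_1)^\top A(z'_2-\hat p_2)-(z'_1-\hat p_1)^\top A(z'_2-z''_2)\big]
\]
from her own data. They therefore agree on the outcome of every trial.

\begin{lemma}\label{lem:cg}
System \eqref{eq:lin} has a unique solution $p$. In a prescribed number $O(H^{2/3}\log H)$ of steps, and with $O(1)$ vectors and scalars each, the players can compute $\hat p\in\cZ$ such that $\norm{\hat p-p}_1\le H^{-4}$ whenever $p\in\cZ$.
\end{lemma}

\begin{lemma}\label{lem:trial}
The trial with $\eta=c$ always succeeds. In every update, either $\eta=H$ or $D(z',z)\ge c^2/(16\eta^2)$, where $D$ is summed over the two blocks.
\end{lemma}

\begin{proposition}\label{prop:memory}
Stage $H$ takes $O(H^{8/3}\log^2H)$ steps and produces estimates with gap $O(L^{3/2}/H^3)$.
\end{proposition}

The exponent $9/8$ is that of the centralized algorithm in \cite{KOS25}. From that paper we take the bisection on the step size, and the observation that $A$ has bounded Frobenius norm in the local geometry. Linearized proximal steps with an extragradient correction are due to Monteiro and Svaiter \cite{MS}. What we add is the clipped point $q$, at which a single linearization is accurate enough. One player can then run conjugate gradients with all of its scalars on her side, and no model of $A$ is stored.

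\section{Discussion}

Up to logarithmic factors, uncoupled no-regret players can approach equilibrium as fast as a central algorithm that sees all their observations. Several questions remain. With constant memory, the best exponent lies between $9/8$ and $3/2$, and we do not know its value. Our bounds count rounds of play; we have not optimized the cost of the Gaussian integral that defines the center, nor analyzed the second protocol under rounding. For the uniform average of the plays we get $\mathrm{poly}(L)/T$, with a larger power of $L$ than in \cite{RS}. Finally, our players follow an agreed schedule, as in \cite{DDK}. It would be interesting to beat $1/T$ with a rule as simple as the one in \cite{RS}.

\appendix
\section*{Proofs}

We use Pinsker's inequality, the bound $\Hel(u,u')^2\le D(u,u')$ for $\Hel(u,u')=\norm{\sqrt u-\sqrt{u'}}_2$, and the Gibbs formula
\begin{equation}\label{eq:gibbs}
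\min_{u}\{D(u,p)+\ip{u,y}\}=-\log\ip{p,e^{-y}},
\end{equation}
where $u$ ranges over the simplex. For positive $\eta_1,\dots,\eta_N$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
N^3\le\Big(\sum_i\eta_i\Big)^2\sum_i\eta_i^{-2}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Since $\ip{x,\log(x'/p)}=-r$ and $x'\propto xe^{\eta d}$, we have
\[
r=D(x,x')-D(x,p),\qquad D(x,x')=\log\ip{x,e^{\eta d}}-\eta\ip{x,d}.
\]
Hoeffding's lemma gives the first bound. The second follows from $D(x,x')+D(x',x)=\eta\ip{x'-x,d}$.

For the third, let $y=\eta(d-a\one)$, where $a$ is the $w$-weighted mean of $d$. Then $\norm{y}_\infty\le1$, so $D(x,x')\le\ip{x,e^y-1-y}\le\ip{x,y^2}$. By \eqref{eq:gibbs},
\[
r\le\ip{x,y^2}-D(x,p)\le\log\ip{p,e^{y^2}}\le2\ip{p,y^2}\le2\ip{w,y^2}=2\eta^2d^\top C(w)d.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:record}}]
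The vector $p^+=e^{Z-\varphi}/w^+=\min\{e^{Z-\varphi}/w,\ e^{(Z-\varphi)/2}\}$ is continuous in $\varphi$, and each coordinate decreases strictly from $\infty$ to $0$. Exactly one $\varphi$ makes its sum equal to $1$, which is the stated condition. Then $p^+=p(Z,w^+)\le e^{(Z-\varphi)/2}\le w^+$, with equality on every coordinate where $w^+_j>w_j$. Hence $w^+\le\one$ and the mass grows by at most $1$. By Jensen's inequality,
\[
\Phi(Z,w)-\Phi(Z,w^+)=\log\ip{p^+,w^+/w}\ge\ip{p^+,\log(w^+/w)}=\ip{w^+,\log(w^+/w)}\ge\norm{w^+}_1-\norm{w}_1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:center}}]
(a) For the upper bound, substitute a minimizer of $h$ in \eqref{eq:V} and take expectations. For the lower bound, \eqref{eq:gibbs} gives
\[
V(\zeta)\ge\lambda h(f(\zeta))-\log\Big\langle\one/n,\ \exp\Big(-\sigma-\sum_s\zeta_se_s\Big)\Big\rangle .
\]
Applying Jensen's inequality to both terms yields $\Psi\ge\lambda h(f)-\log\ip{\one/n,\exp(-\sigma/2)}\ge\lambda h(f)$.

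(b) The objective in \eqref{eq:V} is the negative entropy plus a Lipschitz convex function. Its minimizer is therefore unique and positive, and first-order optimality gives
\begin{equation}\label{eq:growth}
\text{objective at }u\ \ge\ V(\zeta)+D(u,f(\zeta))\qquad(u\in\Delta_n).
\end{equation}
Let primes refer to $h'$, and put $U=V'-V$. By \eqref{eq:growth}, $U(\zeta)\ge D(f'(\zeta),f(\zeta))\ge0$. Joint convexity of $D$ gives $D(f',f)\le\E U=\gamma_1$, and Pinsker's inequality gives the first claim.

By uniqueness of the minimizer, $\nabla V(\zeta)=(\ip{e_s,f(\zeta)})_s$. This is a convex combination of the vectors $(e_s(i))_s$, $i\le n$, so its Euclidean norm is at most $\rho$. The same holds for $V'$. The Gaussian Poincar\'e inequality now gives $(\E U^2)^{1/2}\le\gamma_1+2\rho$, and Gaussian integration by parts gives
\[
(\ip{e_s,f'-f})_s=\E\nabla U=\E[\zeta U].
\]
For a unit vector $y$, the variable $\xi=\ip{y,\zeta}$ is standard normal, so $\E(\xi-a)_+^2\le\exp(-a^2/2)$. Since $U\ge0$,
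\[
\E[\xi U]\le a\gamma_1+\E[(\xi-a)_+U]\le a\gamma_1+\exp(-a^2/4)(\gamma_1+2\rho).
\]
Taking the supremum over $y$ proves the second claim.

(c) Apply \eqref{eq:growth} to $h'$, and then \eqref{eq:gibbs}. The new value function is at least
\[
V'(\zeta)-\log\ip{f'(\zeta),\exp(-e_{k+1}^2-\zeta_{k+1}e_{k+1})}.
\]
Put $y=\min\{\one,|e_{k+1}|\}$. By Jensen's inequality and the independence of $\zeta_{k+1}$ from $\zeta$,
\[
\gamma_2\ge-\log\ip{f',\exp(-e_{k+1}^2/2)}\ge\ip{f',1-\exp(-e_{k+1}^2/2)}\ge\tfrac13\ip{f',y^2}.
\]
Let $\delta=|\sqrt{f'}-\sqrt f|$. Then $\norm{\delta}_2^2\le\gamma_1$ and $|f'-f|\le2\sqrt{f'}\,\delta+\delta^2$. Therefore
\[
\ip{y,|f'-f|}\le\ip{f',y^2}+2\norm{\delta}_2^2\le3\gamma_2+2\gamma_1 .
\]
The claim follows because $|e_{k+1}|\le\max\{1,\norm{e_{k+1}}_\infty\}\,y$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:probe}}]
Passing from true to observed vectors changes the cumulative regret and $\sqrt{\mathcal V_T}$ by $O(1)$. An unfinished last step also costs $O(1)$. In each window $2^k\le b<2^{k+1}$, every trusting step except possibly one contributes at most $2/b$ against any comparator, and the exception contributes at most $4$. Trusting steps thus cost $O(\log T)$ in total.

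On the other steps, replacing the plays by the base costs at most $\sum_b2b^{-2}=O(1)$. Let $U_\nu(y)=-\nu^{-1}\log\ip{\one/n,e^{-\nu y}}$. This function is nonincreasing in $\nu$, vanishes at $y=0$, and is at most $\min_iy_i+(\log n)/\nu$. If $y$ is the sum of the earlier vectors $a_s$, the first bound of Lemma~\ref{lem:step}, with gain $-a_b$ and prediction $-M_b$, reads
\[
\ip{f^\circ,a_b}\le U_{\nu_b}(y+a_b)-U_{\nu_b}(y)+\tfrac12\nu_b\norm{a_b-M_b}_\infty^2 .
\]
Since $\nu_b$ is nonincreasing, the regret of the fallback is at most $(\log n)/\nu_{\rm last}+\frac12\sum_b\nu_b\norm{a_b-M_b}_\infty^2$. Each squared norm is at most $16$, so this is $O\big((\log n)^{1/2}(16+\sum_b\norm{a_b-M_b}_\infty^2)^{1/2}\big)$. Finally,
\[
a_b-M_b=(\ell_{2b}-\ell_{2b-1})+2(\ell_{2b-1}-\ell_{2b-2}),
\]
so the sum of the squared norms is $O(1+\mathcal V_T)$. This proves the regret bound.

Part (a) follows from linearity, whichever base the opponent uses. For (b), suppose both players are trusting in a step $b\ge b_0$. The gap is convex and at most $2$, so both plays have gap at most $\epsilon_b+2b^{-2}$. The quantity tested in item 4 exceeds the gap by at most $2b^{-20}$, so it is at most $1/b$ and both players remain trusting. Both are trusting at the power of two in $[b_0,2b_0)$, and induction completes the proof.
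\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reject}}]
Throughout, $\lambda\ge\lambda_0$ is large. The first two parts below concern only the computations of Player II, and use only that $M,g\in[-1,1]^m$.

\emph{Crude bounds.} In every iteration $\eta\le\max\{1,2S\}\le2\lambda$, so $S\le3\lambda$ always. By Lemma~\ref{lem:record}, $p\le w\le\one$, and after $N$ acceptances $1\le W\le N+1$. A rejection requires $\theta<r\le2\eta^2$, that is, $\eta>(2K\Gamma)^{-1/4}$. Hence all step sizes so far are at least
\[
\eta_{\min}=\tfrac12\big(2K(N+1+\log\lambda)\big)^{-1/4}.
\]
From $N\eta_{\min}\le3\lambda$ we get $N=O(\lambda^{4/3})$. Since $\log_2\eta$ is the number of acceptances minus the number of rejections,
\begin{equation}\label{eq:count}
\#\text{rejections}\le N+\log_2(1/\eta_{\min})=N+O(\log\lambda).
\end{equation}
The stage therefore ends after fewer than $\lambda^2$ iterations. Moreover $W\le\lambda^2$ and $\theta\ge1/(8K\lambda^4)$.

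\emph{The matrix $Q$.} We claim that $Q\succeq0$ and $Q\one=0$ at all times. Increasing $w$ preserves both properties. So does subtracting $vv^\top$, by the Cauchy--Schwarz inequality for the form $Q$ and because $\ip{v,\one}=0$. Consequently
\begin{equation}\label{eq:bessel}
\sum_s\ip{v_s,y}^2\le y^\top C(w)y\le W\norm{y}_\infty^2\qquad(y\in\R^m).
\end{equation}
Taking $y=\mathrm{sign}(v)$ gives $\norm{v}_1\le\sqrt W\le\lambda$, so $v$ can be shown.

\emph{Agreement.} Suppose the players have agreed so far. We have $d=A^\top(f'-f)+\xi$ with $\norm{\xi}_\infty\le2\epsilon$. On acceptance, the vector received in item 4 has norm at most $\epsilon$. On rejection, Lemma~\ref{lem:step} gives
\[
\theta<\eta\ip{x'-x,d}\le\eta\big(2\norm{A(x'-x)}_\infty+4\epsilon\big).
\]
Thus $\norm{A(x'-x)}_\infty\ge1/(32K\lambda^5)-2\epsilon>2\epsilon$, and the received vector has norm greater than $\epsilon$. So the players always agree, and $\norm{2e_s-Av_s}_\infty\le\epsilon$ for all $s$. Applying \eqref{eq:bessel} to the rows of $A$ gives $\rho\le(\sqrt W+\epsilon\lambda)/2$. In particular $\rho^2\le W/4+1$ and $\rho\le\sqrt W$. Monotonicity of $\Psi$ follows from Lemma~\ref{lem:center}.

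\emph{Progress.} Suppose a rejected iteration appends $v_{k+1}$ and increases $\Psi$ by $\gamma=\gamma_1+\gamma_2<16\theta$. By Lemma~\ref{lem:center}(b),
\[
\eta\norm{d}_\infty\le\eta\sqrt{32\theta}+2\eta\epsilon\le\sqrt{32/K}+4\lambda\epsilon\le\tfrac12 .
\]
The choice of $v_{k+1}$ gives $\ip{v_{k+1},d}^2=d^\top Qd$, and so $d^\top C(w)d=\sum_{s\le k+1}\ip{v_s,d}^2$. Write
\[
\ip{v_s,d}=2\ip{e_s,f'-f}+\ip{Av_s-2e_s,f'-f}+\ip{v_s,\xi}.
\]
As vectors indexed by $s$, the last two terms each have Euclidean norm at most $2\epsilon\lambda$, by $k+1\le\lambda^2$ and \eqref{eq:bessel}. For the first term use Lemma~\ref{lem:center}(b) with $a=\sqrt{40\log\lambda}$, and Lemma~\ref{lem:center}(c) with $\norm{e_{k+1}}_\infty\le\sqrt W$. This yields
\[
\sqrt{d^\top C(w)d}\le2(a+1+3\sqrt W)\gamma+8\epsilon\lambda\le15\sqrt\Gamma\,\gamma+\theta\le241\sqrt\Gamma\,\theta,
\]
where we used $a+4\sqrt W\le\sqrt{56\,\Gamma}$. The last bound of Lemma~\ref{lem:step} now gives
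\[
r\le2\cdot241^2\,\eta^2\Gamma\theta^2=(2\cdot241^2/K)\,\theta<\theta,
\]
which contradicts the rejection.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fast}}]
Consider the stages led by Player I. Let $F(f)=\max_j[A^\top f]_j$, so that $F^*=\min F$ is the value of the game. Since $\ell-\epsilon\one\le Ax$ in item 2, we always have $h\le F$. Let $G=F^*-\min h$ at the start of the stage, and $G'=F(\bar f)-\min h\ge0$ at its end. Let $\Theta$ be the sum of $\theta$ over the accepted iterations. Below, $h,S,W,\Gamma,\Psi$ denote final values unless stated otherwise.

We first bound $\Theta$. The step size walks on the powers of two, starting at $1$. The first acceptances at the levels $\eta\ge1$ contribute at most $\sum_{i\ge0}4^{-i}/K\le1$. Every other acceptance at a level $\eta$ is preceded by a rejection at level $2\eta$, occurring after any earlier acceptance at level $\eta$. These rejections are distinct. As $\Gamma$ never decreases, the threshold of the acceptance is at most four times that of its rejection. By Lemma~\ref{lem:reject}, $\Theta-1$ is at most a quarter of the total increase of $\Psi$. Lemma~\ref{lem:center}(a) then gives
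\begin{equation}\label{eq:Theta}
\Theta\le1+\tfrac14\big(\lambda G+\log n+W/4+1\big).
\end{equation}

Next we follow $\Phi(Z,w)+\norm{w}_1$, which starts at $2\log m+1$. On acceptance, the update of $Z$ adds $\eta\ip{x,g}+r\le\eta\ip{x,g}+\theta$. The update of $w$ adds nothing, by Lemma~\ref{lem:record}. Lemma~\ref{lem:center}(a), applied when $f'$ is computed, and monotonicity of the potential give
\[
\ip{x,g}\le\big(\ip{f',\ell}-\epsilon\big)+3\epsilon\le\Psi/\lambda+3\epsilon .
\]
At the end, $w\le\one$ implies $\Phi(Z,w)\ge\max_jZ_j\ge SF(\bar f)-S\epsilon$. Altogether,
\[
SF(\bar f)+W\le2\log m+1+S\Psi/\lambda+4S\epsilon+\Theta .
\]
Insert $\Psi\le\lambda\min h+\log n+W/4+1$ and $\lambda\le S\le3\lambda$ to get
\[
\lambda G'+W/4\le2\log m+3\log n+5+\Theta .
\]
Combining this with \eqref{eq:Theta},
\begin{equation}\label{eq:rec}
\lambda G'+\tfrac3{16}W\le\tfrac14\lambda G+7L .
\end{equation}

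The next stage led by Player I has parameter $2\lambda$, and its value of $G$ is at most $G'$. So its value of the product $\lambda G$ is at most half the present one plus $14L$. Initially $\lambda G\le2\lambda_0$, and hence $\lambda G=O(L)$ in every stage. By \eqref{eq:rec} and \eqref{eq:Theta}, each of $\lambda G'$, $W$ and $\Theta$ is $O(L)$. In particular $F(\bar f)-F^*\le G'=O(L/\lambda)$. Adding the same bound for the stage led by Player II bounds the gap.

Finally, the accepted step sizes satisfy $\sum\eta\le3\lambda$ and $\sum\eta^{-2}\le K\Gamma\Theta=O(L(L+\log\lambda))$. Now \eqref{eq:holder} bounds the number of acceptances and \eqref{eq:count} the number of rejections. Each iteration takes at most seven steps.
\end{proof}

In the next three proofs $H\ge H_0$ is large. The map $J$ is skew-symmetric, and $\norm{Ju}_\infty\le\norm{u}_1$. We write $\norm{u}_q^2=\sum_iu_i^2/q_i$. Each block of $q$ has mass at most $e^{6c}$, so $\norm{u}_1\le2\norm{u}_q$.

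\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cg}}]
Let $\bar q$ be $q$ normalized on each block, and put $g=\log(q/z)+\eta J\bar q$. Each player knows her block of $g$ once $\bar q$ is shown. Since $q$ lies coordinatewise between $z$ and $P(z)$, we have $\norm{g}_\infty\le3\eta$. With $p=\bar q+y$, the system says that $y$ has zero block sums and $y/q+\eta Jy+g\equiv0$. Pairing with $y$ gives $\norm{y}_q\le6H$. With $C_i=C(q_i)$, the system is equivalent to
\[
y_1=-C_1(g_1+\eta Ay_2),\qquad y_2=-C_2(g_2-\eta A^\top y_1).
\]
Eliminating $y_2$ leaves
\begin{equation}\label{eq:schur}
(I+\eta^2R)\,y_1=-C_1(g_1-\eta AC_2g_2),\qquad R=C_1AC_2A^\top .
\end{equation}
For $u,u'$ with zero sum, $\ip{u,(Ru')/q_1}=u^\top AC_2A^\top u'$. So on this subspace, which contains its range, $R$ is self-adjoint and positive semidefinite for the inner product of $\norm{\cdot}_{q_1}$. This proves existence and uniqueness. Furthermore,
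\[
\mathrm{tr}\,R\le\sum_{i,j}q_1(i)q_2(j)A_{ij}^2\le2 .
\]

Player II shows $C_2g_2$. Player I then runs conjugate gradients on \eqref{eq:schur} in this inner product, starting from zero and idling if the residual vanishes. To apply $R$ to a direction $u$, she scales it to $\norm{u}_1=1$ and shows it, and Player II responds by showing $C_2A^\top u$. An iteration needs $O(1)$ steps, vectors and scalars.

After $k$ iterations, the error of conjugate gradients in the energy norm is at most the initial error times $\max_\mu|\pi(\mu)|$. Here $\mu$ ranges over the eigenvalues of $I+\eta^2R$, and $\pi$ is any polynomial of degree at most $k$ with $\pi(0)=1$. The initial error is at most $6H\sqrt{1+2H^2}$. We treat the large eigenvalues separately, as in \cite{AL}. By the trace bound, at most $2H^{2/3}$ eigenvalues $\mu_i$ exceed $\kappa=1+H^{4/3}$. Let $\pi$ be the product of the factors $1-\mu/\mu_i$ and the normalized Chebyshev polynomial of degree $j$ for $[1,\kappa]$. It vanishes at each $\mu_i$, and its modulus on $[1,\kappa]$ is at most $2\exp(-j/\sqrt\kappa)$. Thus $O(H^{2/3}\log H)$ iterations give $\tilde y_1$ with $\norm{\tilde y_1-y_1}_1\le H^{-6}$.

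Player I shows $\tilde y_1$, and Player II sets $\tilde y_2=-C_2(g_2-\eta A^\top\tilde y_1)$. Since $\norm{C_2u}_1\le2\norm{u}_\infty$, we get $\norm{\tilde y-y}_1\le3H^{-5}$. Every signed vector shown has zero sum and $\ell_1$ norm at most $B=13H$.

Let $\hat p$ be the positive part of $\bar q+\tilde y$, normalized on each block. Its $\ell_1$ distance from $\bar q+\tilde y$ is twice the mass of the negative part, and no point of $\cZ$ is closer. If $p\in\cZ$, it follows that $\norm{\hat p-p}_1\le6H^{-5}\le H^{-4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trial}}]
On $\cZ$ we have $\norm{u-u'}_1\le3\,\Hel(u,u')$ and $\norm{u-u'}_1^2\le4D(u,u')$. Hence
\[
\tfrac12\norm{P(u)-P(u')}_1^2\le D(P(u),P(u'))+D(P(u'),P(u))=\eta\ip{J(u'-u),P(u)-P(u')}.
\]
It follows that $P$ is $2\eta$-Lipschitz in $\ell_1$, and that
\begin{equation}\label{eq:tau}
D(z',z'')\le\tau\le2\eta^2\norm{P(\hat p)-\hat p}_1^2 .
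\end{equation}
For $\eta=c$ this gives $\tau\le32c^2\le c^3/\eta^2$, which is the first claim. For each $\eta$, let $z_\eta\in\cZ$ be a fixed point of $P$, which exists by Brouwer's theorem.

\emph{A trial succeeds if $\delta:=\Hel(z_\eta,z)\le c/\eta$.} On each block $z_\eta\propto P(z)\exp(-\eta J(z_\eta-z))$, and $\eta\norm{z_\eta-z}_1\le3c$. So $z_\eta$ lies in the box used for clipping, and $q$ lies coordinatewise between $z$ and $z_\eta$. For $\alpha=z_\eta/q-1$ we deduce
\[
\norm{\alpha}_\infty\le13c,\qquad \ip{q,\alpha^2}=\big\langle(\sqrt{z_\eta}-\sqrt q)^2,(1+\sqrt{1+\alpha})^2\big\rangle\le9\delta^2 .
\]
Let $\xi=\alpha-\log(1+\alpha)$, so that $0\le\xi\le\alpha^2$. The fixed point equation reads $\log(q/z)+z_\eta/q+\eta Jz_\eta\equiv\xi$. Subtracting \eqref{eq:lin}, we find that $u=z_\eta-p$ satisfies
\[
u/q+\eta Ju\equiv\xi .
\]
Pairing with $u$ gives $\norm{u}_q\le\ip{q,\xi^2}^{1/2}\le39c\delta\le\delta$, and so $\norm{u}_1\le2\delta$. On each block $u/q$ has $q$-weighted mean zero. Therefore
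\[
\norm{u/q}_\infty\le2\norm{\xi-\eta Ju}_\infty\le2(169c^2+2c)\le5c .
\]
Thus $\beta=p/q-1=\alpha-u/q$ satisfies $\norm{\beta}_\infty\le18c$ and $\ip{q,\beta^2}\le16\delta^2$. In particular $p\in\cZ$. By \eqref{eq:lin}, $P(p)$ is the normalization of $qe^\beta$. Since $0\le qe^\beta-p\le q\beta^2$, we get $\norm{P(p)-p}_1\le32\delta^2$. Lemma~\ref{lem:cg} now gives
\[
\norm{P(\hat p)-\hat p}_1\le32c^2/\eta^2+(1+2H)H^{-4}\le33c^2/\eta^2 .
\]
By \eqref{eq:tau}, $\tau\le2178c^4/\eta^2\le c^3/\eta^2$, so the trial succeeds.

\emph{The chosen step moves far.} Suppose the update uses $\eta<H$. Then the trial failed at some $\eta'$ with $\eta<\eta'\le\eta+H^{-3}\le2\eta$, and so $\Hel(z_{\eta'},z)>c/(2\eta)$. By skew-symmetry,
\[
\Hel(z_\eta,z_{\eta'})^2\le\ip{\log(z_\eta/z_{\eta'}),z_\eta-z_{\eta'}}=(\eta'-\eta)\ip{Jz_{\eta'},z_\eta}\le2H^{-3}\le\Big(\frac c{8\eta}\Big)^2 .
\]
Also $\log(z''/z_\eta)\equiv-\eta J(z'-z_\eta)$, and pairing with $z'-z_\eta$ gives $D(z',z_\eta)+D(z_\eta,z'')=D(z',z'')$. The trial at $\eta$ succeeded, so \eqref{eq:tau} yields $\Hel(z',z_\eta)\le c^{3/2}/\eta\le c/(8\eta)$. By the triangle inequality $\Hel(z',z)\ge c/(4\eta)$, which proves the second claim.
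\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:memory}}]
There are $H^2$ updates with $O(\log H)$ trials each, so Lemma~\ref{lem:cg} gives the number of steps. For an update and any $u\in\cZ$, the definitions of $z''$ and $z'$ give
\begin{align*}
\eta\ip{Jz',z''-u}&=D(u,z)-D(u,z'')-D(z'',z),\\
\eta\ip{J\hat p,z'-z''}&=D(z'',z)-D(z'',z')-D(z',z).
\end{align*}
Add these to the definition of $\tau$. Using $\tau\le c^3/\eta^2$ and either case of Lemma~\ref{lem:trial},
\[
\eta\ip{Jz',z'-u}\le D(u,z)-D(u,z'')-\frac{c^2}{32\eta^2}+\frac{c^2}{H^2}.
\]
Sum over the updates and put $S=\sum\eta$. The left sides add up to $-S\ip{J\bar z,u}$, whose maximum over $u$ is $S\,\gap(\bar z)$. Hence
\[
S\,\gap(\bar z)+\frac{c^2}{32}\sum\eta^{-2}\le\log(nm)+c^2\le L .
\]
Both terms on the left are nonnegative. By \eqref{eq:holder} with $N=H^2$ we get $S\ge cH^3/\sqrt{32L}$, and so $\gap(\bar z)\le L/S=O(L^{3/2}/H^3)$.
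\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Run either protocol by the probing rule. Each player uses only her own dimension and observations, and (iii) is part of Lemma~\ref{lem:probe}.

For (i), suppose that in step $b\ge2$ the stages with parameter $\lambda/2$ are complete and those with parameter $\lambda$ are not. The waiting rule gives $b\ge(\lambda/2)^{2/3}$, so $\log\lambda=O(\log b)$. Summing the waiting times and the bounds of Proposition~\ref{prop:fast} gives $b=O(\lambda^{2/3}L^{1/3}(L+\log b)^{1/3})$. The estimates therefore have gap
\[
O(L/\lambda)=O\big(L^{3/2}\sqrt{L+\log b}\;b^{-3/2}\big).
\]
Before the first pair of stages is complete we have $b=O(L^{2/3})$, and the same bound holds because the gap is at most $2$. The bound is at most $1/(2b)$ from some $b_0=O(L^4)$ on. Lemma~\ref{lem:probe}(b), with $b=\lceil t/2\rceil$, gives (i).

For (ii), suppose step $b$ belongs to stage $H>H_0$. Then $(H/2)^2\le b=O(H^{8/3}\log^2H)$. By Proposition~\ref{prop:memory}, the estimates have gap
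\[
O(L^{3/2}/H^3)=O\big(L^{3/2}(\log b)^{9/4}\,b^{-9/8}\big).
\]
The first stage takes $O(1)$ steps. The bound is at most $1/(2b)$ from some $b_0=O(L^{13})$ on, and Lemma~\ref{lem:probe}(b) applies again. A player stores her estimate, her block of $z$, one weighted sum, the variables of one trial, the bisection interval, the state of the fallback and a few counters. These are $O(1)$ vectors and scalars.
\end{proof}

\end{document}
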